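\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\B{\operatorname{B}}
\def\tail{\mathrm{tail}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Complete pivoting growth of butterfly matrices:\\ exact pivots and quasi-polynomial extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth factor of Gaussian elimination with complete pivoting (GECP) is known exactly for few dense matrices. Peca-Medlin computed it for simple scalar butterfly matrices with monotonically ordered angles and a fixed tie-breaking rule. We study butterfly matrices of order $N=2^n$, in exact arithmetic, without these restrictions. If at most three angles of a simple scalar butterfly matrix are odd multiples of $\pi/4$, we determine the modulus of every pivot under every tie-breaking rule, and the growth is at most $N$. With four or more such angles, the pivot moduli depend on the rule. For large $N$, some tie-breaking gives growth $N^{\Omega(\log N)}$ when all angles equal $\pi/4$, that is, on the Sylvester Hadamard matrix. Also for large $N$, each of the other three standard butterfly classes has a nonempty open set of angles on which every tie-breaking gives growth $N^{\Omega(\log N)}$. Both lower bounds match Wilkinson's upper bound up to the constant in the exponent.
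\end{abstract}

\section{Introduction}

Gaussian elimination with complete pivoting (GECP) selects an entry of largest modulus, eliminates its row and column, and continues on the Schur complement. Several entries may be tied for largest. We call any sequence of positions that can be selected in this way a \emph{run}. A matrix is \emph{completely pivoted} if its diagonal, taken in order, is a run. A run on a nonsingular matrix of order $N$, with pivots $p_0,\dots,p_{N-1}$, has growth factor
\[
\rho=\max_k |p_k|/|p_0|.
\]
This quantity governs the backward error of the method. We work in exact arithmetic throughout.

Wilkinson \cite{Wi61} proved that every run satisfies $\rho\le N^{O(\log N)}$. The conjectured bound $\rho\le N$ was refuted by Gould \cite{Go91} and Edelman \cite{Ed92}, and Shah and Urschel \cite{SU26} recently showed that the maximum over all matrices is in fact quasi-polynomial. Less is known for structured matrices. Cryer \cite{Cr68} conjectured that $\rho=N$ for Hadamard matrices, which has been verified through order $16$ \cite{EM95,KM09}. The Sylvester Hadamard matrix in its standard ordering is completely pivoted with growth $N$ \cite{T70,DP88}, and this is often described as settling the conjecture for the Sylvester class (see, e.g., \cite{KM09,PM24}).

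Parker's butterfly matrices \cite{Pa95} place the normalized Sylvester matrix, up to signs, in continuous families of orthogonal matrices. The smallest family, the simple scalar butterfly matrices, consists of Kronecker products of plane rotations. Peca-Medlin and Trogdon \cite{PT23} found their growth under partial and rook pivoting. The work closest to ours is that of Peca-Medlin \cite{PM24}, who obtained the same value under GECP when the angles are monotonically ordered and ties are broken lexicographically. That paper asks whether the ordering can be dropped, which permutations GECP can produce, and what happens for the nonsimple and diagonal butterfly classes. The partial pivoting factorization of nonsimple scalar butterfly matrices has since been found by Gunawan, Peca-Medlin and Zhong \cite{GPZ26}.

\subsection{Outline of results}

Let $m$ be the number of angles of a simple scalar butterfly matrix that are odd multiples of $\pi/4$. Theorem~\ref{thm:rigid} extends the main theorem of \cite{PM24} to every angle vector with $m\le3$ and to every run. It allows repeated angles and gives all pivot moduli. It also shows that these moduli are independent of the run only when $m\le 3$.

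Theorem~\ref{thm:other} treats the nonsimple scalar, simple diagonal and nonsimple diagonal classes. For large $N$, each has a nonempty open set of angles on which every run has growth at least $N^{c\log N}$. With independent uniform angles, the essential supremum of the growth factor is therefore $N$ for the simple scalar class and $N^{\Theta(\log N)}$ for the other three.

Section~\ref{sec:had} returns to the simple scalar class. Theorem~\ref{thm:syl} shows that, for large $m$, some run exceeds the growth formula of \cite{PM24} by a factor $2^{cm^2}$. In particular, a large Sylvester matrix can be permuted into a completely pivoted matrix with growth at least $N^{c\log N}$. Both lower bounds use an auxiliary matrix built in Appendix~\ref{sec:app}.

\section{Growth factors of butterfly matrices}

\subsection{Butterfly matrices and runs of GECP}

A butterfly matrix of order $N=2^n$ is the scalar $1$ if $n=0$, and otherwise has the form
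\[
\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},\qquad C=\operatorname{diag}(\cos\theta_i),\quad S=\operatorname{diag}(\sin\theta_i),
\]
with $A_1,A_2$ butterfly matrices of order $N/2$. It is \emph{scalar} if $C,S$ are multiples of the identity at every level, and \emph{simple} if $A_1=A_2$ at every level. As in \cite{PM24}, we write $\B^{(D)}(N)$ for the whole class, $\B(N)$ for the scalar matrices, $\B_s^{(D)}(N)$ for the simple ones, and $\B_s(N)$ for the simple scalar ones. The last class consists of the matrices
\[
B(\boldsymbol\theta)=R_{\theta_n}\otimes\dots\otimes R_{\theta_1},\qquad R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]

Row and column indices start at $0$. We identify an index $k=\sum_{j\ge1}k_j2^{j-1}$ with its vector of binary digits and with the set $\{j:k_j=1\}$, whose size is $\nu(k)$. The Sylvester matrix of order $q$ is $H_q=[(-1)^{x\cdot y}]$. The leading $j\times j$ block of $A$ is $A_{[j]}$, and $\|\cdot\|$ is the Euclidean or spectral norm, equal to $0$ for an empty matrix. Logarithms are in base $2$.

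Signed permutations of rows and columns carry runs to runs and preserve pivot moduli. After a square block $P$ has been eliminated, an entry $d$ becomes
\begin{equation}\label{eq:entry}
d-c^\top P^{-1}b,
\end{equation}
where $c^\top$ is its row restricted to the columns of $P$, and $b$ is its column restricted to the rows of $P$.

\begin{lemma}\label{lem:open}
Let $A$ be nonsingular. Every run on a matrix $A'$ sufficiently close to $A$ is a run on $A$, and its pivots tend to those for $A$ as $A'\to A$.
\end{lemma}
\begin{proof}
There are finitely many sequences of positions, so it suffices to consider one sequence that is a run on matrices $A_i\to A$. If the Schur complements converge at some step, the selected entry is maximal in the limit. It is nonzero because the limit is nonsingular, so the Schur complements also converge at the next step.
\end{proof}

\subsection{GECP growth factor of simple scalar butterfly matrices}

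Let $t_1\ge\dots\ge t_n$ be the numbers $\min(|\tan\theta_j|,|\cot\theta_j|)\in[0,1]$ in decreasing order, and put
\[
u_j=t_j^2,\qquad m=\#\{j:t_j=1\},\qquad \rho_0(\boldsymbol\theta)=\prod_{j=1}^n(1+u_j).
\]
The result we extend is the following.\footnote{The growth formula displayed in \cite{PM24} has a maximum of $|\tan\theta_j|$ and $|\cot\theta_j|$. The case $n=1$ shows that the minimum is meant.}

\begin{theorem}[\cite{PM24}]\label{thm:old}
If $|\tan\theta_n|\le\dots\le|\tan\theta_1|\le1$, then $B(\boldsymbol\theta)$ is completely pivoted, and its diagonal run has growth $\rho_0(\boldsymbol\theta)$.
\end{theorem}

Reordering the angles only permutes rows and columns, so the obstacle to removing this hypothesis is the presence of ties. We control all of them.

\begin{theorem}\label{thm:rigid}
Let $B(\boldsymbol\theta)\in\B_s(N)$. If $m\le3$, then every run satisfies
\begin{equation}\label{eq:pivots}
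|p_k|=\prod_{j=1}^n(1+u_j)^{k_j-1/2}\qquad(0\le k<N),
\end{equation}
and hence $\rho=\rho_0(\boldsymbol\theta)\le N$. If $m\ge4$, there are two runs with different values of $|p_4|$.
\end{theorem}

Independent uniform angles have $m=0$ almost surely, so the growth distribution found in \cite{PT23} for partial pivoting also holds for GECP. The next corollary accounts for two observations made in the experiments of \cite{PM24}.

\begin{corollary}\label{cor:sparse}
If $m\le3$ and $A'\to B(\boldsymbol\theta)$ in $\mathbb R^{N\times N}$, then the growth of every run on $A'$ tends to $\rho_0(\boldsymbol\theta)$. If $0<t_j<1$ for all $j$, then in every GECP factorization $PB(\boldsymbol\theta)Q=LU$, the matrices $L$ and $U^\top$ have the same support, of size $3^n$.
\end{corollary}

Up to signed permutations and the scalar $\rho_0^{-1/2}$, the matrix $B(\boldsymbol\theta)$ equals
\begin{equation}\label{eq:normal}
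A=A_{t_n}\otimes\dots\otimes A_{t_1},\qquad
A_t=\begin{bmatrix}1&t\\-t&1\end{bmatrix}
=\begin{bmatrix}1&0\\-t&1\end{bmatrix}\begin{bmatrix}1&0\\0&1+t^2\end{bmatrix}\begin{bmatrix}1&t\\0&1\end{bmatrix}.
\end{equation}
For a set $x$ write $t^x=\prod_{j\in x}t_j$, and define $(1+u)^x$ and similar products in the same way. Let $\Gamma$ be the group of permutations of the indices generated by flipping a digit and by exchanging two digits $i,j$ with $t_i=t_j$. Each $\gamma\in\Gamma$ satisfies $A_{\gamma x,\gamma y}=\sigma(x)\sigma(y)A_{xy}$ for suitable signs $\sigma$. The main step is to show that ties arise only from these symmetries.

\begin{proposition}\label{prop:runs}
The matrix $A$ is completely pivoted, with pivots $(1+u)^k$. Suppose that $0<t_j<1$ for all $j$. Then every run uses only diagonal positions and has $|p_k|=(1+u)^k$. For each $k$ there is $\gamma\in\Gamma$ such that its first $k$ pivots occupy $\gamma\{0,\dots,k-1\}$ and the next is at $\gamma k$.
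\end{proposition}

By \eqref{eq:normal} and the mixed-product property, the Schur complement after $k$ diagonal steps has entries
\begin{equation}\label{eq:schur}
(-t)^{x\setminus y}\,t^{y\setminus x}f_k(x\cap y),\qquad
f_k(w)=\sum_{z\subseteq w,\ z\ge k}(-u)^{w\setminus z}(1+u)^z,
\end{equation}
where $z\ge k$ compares integers. We first locate the maxima of $|f_k|$.

\begin{lemma}\label{lem:f}
We have $|f_k(w)|\le f_k(k)=(1+u)^k$. If all $t_j\in(0,1)$ and equality holds, then $w=\gamma k$ for some $\gamma\in\Gamma$ that preserves $\{0,\dots,k-1\}$.
\end{lemma}
\begin{proof}
Since $f_0\equiv1$ and digit flips act transitively, we may assume $k>0$. Let $\phi_j$ and $\pi_j$ be the values of $f_k(w)$ and $(1+u)^k$ when $k$ and $w$ are truncated to their lowest $j$ digits. Splitting the sum according to $z_j$ gives $\phi_0=1$ and
\[
\phi_j=\begin{cases}
\phi_{j-1}&(k_j,w_j)=(0,0),\\
1+u_j(1-\phi_{j-1})&(k_j,w_j)=(0,1),\\
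0&(k_j,w_j)=(1,0),\\
(1+u_j)\phi_{j-1}&(k_j,w_j)=(1,1).
\end{cases}
\]
Let $i$ be the lowest position with $k_i=1$. Then $\phi_j=1$ for $j<i$. We claim that
\begin{equation}\label{eq:inv}
\min(0,2-\pi_j)\le\phi_j\le\pi_j\qquad(j\ge i).
\end{equation}
This holds at $j=i$ and is clearly preserved in all cases but the second. In that case $\pi_j=\pi_{j-1}$, and
\begin{equation}\label{eq:step}
|\phi_j-1|=u_j|1-\phi_{j-1}|\le u_j\max(1,\pi_j-1)\le\pi_j-1,
\end{equation}
because $u_j\le1$ and $u_j\le u_i\le\pi_j-1$. This proves \eqref{eq:inv}, so $-\pi_n<\phi_n\le\pi_n$.

Now assume that all $u_j\in(0,1)$ and $\phi_n=\pi_n$. Tracing the recursion backwards, either $w$ and $k$ agree in all positions $\ge i$, or they agree above some position $j>i$ at which the second case gives $\phi_j=\pi_j$. In the latter event, equality in \eqref{eq:step} and $u_j<1$ force
\[
u_j=u_i=\pi_j-1,\qquad \phi_{j-1}=0.
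\]
Thus $k_{i+1}=\dots=k_j=0$. At these positions the second case produces a value at least $2-\pi_j>0$, so $\phi_{j-1}=0$ forces $w_i=\dots=w_{j-1}=0$.

In either event, $w$ is obtained from $k$ by flipping digits below $i$ and exchanging digits $i$ and $j$, where $j=i$ in the first event. An index $x$ is less than $k$ exactly when its digits above $j$ form a smaller number than those of $k$, or they form the same number and $x_i=\dots=x_j=0$. These flips and this exchange preserve that condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:runs}]
The first assertion, which recovers Theorem~\ref{thm:old}, follows from \eqref{eq:schur} and Lemma~\ref{lem:f}. For the rest, suppose that the first $k$ pivots occupy $\gamma\{0,\dots,k-1\}$. Up to signs, the Schur complement is \eqref{eq:schur} relabelled by $\gamma$. Its off-diagonal entries carry a factor $t_j<1$, so they are not maximal. By Lemma~\ref{lem:f}, the next pivot is at $\gamma\gamma'k$, where $\gamma'$ preserves $\{0,\dots,k-1\}$. The induction continues with $\gamma\gamma'$.
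\end{proof}

Factors with $t_j=1$ need one more lemma. We use the classical fact that the first four pivots of a completely pivoted Hadamard matrix have moduli $1,2,2,4$, as far as its order permits \cite{DP88} (see also \cite{EF98}).

\begin{lemma}\label{lem:small}
Let $H$ be a Hadamard matrix of order $2^m\le8$. Let $H^{(j)}$ be the Schur complement after $j<2^m$ steps of any run, padded with zeros in the eliminated rows and columns. Then $\|H^{(j)}\|_{\max}=2^{\nu(j)}$ and $\|H-H^{(j)}\|_{\max}\le2^{\nu(j)}-1$.
\end{lemma}
\begin{proof}
For $j=0,1,2,3$, the eliminated block $P$ has $|\det P|=1,1,2,4$. A matrix of order $j+1$ with entries in $[-1,1]$ has determinant at most $1,2,4,16$ in modulus. Bordering $P$ with either sign in the corner gives
\begin{equation}\label{eq:small}
1+|c^\top P^{-1}b|\le2^{\nu(j)}\qquad(\|b\|_\infty,\|c\|_\infty\le1),
\end{equation}
which proves the lemma for $j\le3$.

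If $m=3$, the first four pivots occupy a block of determinant $\pm16$, which is therefore Hadamard. By orthogonality the complementary block $G$ is Hadamard too, and the Schur complement is $8G^{-\top}=2G$. On that block,
\[
H^{(4+i)}=2G^{(i)},\qquad H-H^{(4+i)}=2(G-G^{(i)})-G.
\]
Elsewhere $H^{(4+i)}$ vanishes. Both claims now follow from the case of order $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $m\le3$, and assume first that no $t_j$ is zero. Up to signs, $A=A'\otimes H$, where $H=H_{2^m}$ and all parameters of $A'$ lie in $(0,1)$. Suppose that a run has reached $S\otimes H$, with $S$ a Schur complement in a run on $A'$. By Proposition~\ref{prop:runs}, the next pivot lies in a diagonal block $(i,i)$. Normalize so that $S_{ii}=1$. After $j$ steps in this block, where $1\le j<2^m$, block $(x,y)$ equals
\[
S_{xy}H-S_{xi}S_{iy}(H-H^{(j)}).
\]
If $(x,y)\ne(i,i)$, then $|S_{xi}S_{iy}|<1$. By Lemma~\ref{lem:small}, the entries of such a block are strictly smaller than $2^{\nu(j)}$ in modulus, while block $(i,i)$ attains that value. The run therefore exhausts block $(i,i)$, with pivot moduli $2^{\nu(j)}$, and performs one GECP step on $S$. Induction gives $|p_k|=(1+u)^k$ for $A$, which is \eqref{eq:pivots}.

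If some $t_j$ vanish, $A$ is a direct sum of copies of a matrix of the kind just treated. In each copy, every pivot after the first exceeds $1$ in modulus. A run therefore finishes one copy before starting another, and \eqref{eq:pivots} follows again.

Finally let $m\ge4$. The diagonal run on $A$ has $p_4=2$. Up to signs, $A$ contains $H_{16}$, in which rows $0,1,2,7$ and columns $0,1,2,11$ form a copy of $H_4$. By \eqref{eq:small}, the diagonal of this copy starts a run on $A$. For row $12$ and column $4$ of $H_{16}$, we have $b=c=(1,1,1,-1)^\top$ and $d=-1$ in \eqref{eq:entry}. The resulting entry is $-3$, so this run has $|p_4|\ge3$.
\end{proof}

The existence of several pivot patterns for Hadamard matrices of order $16$ is well known \cite{EM95}. The example above shows that the same ambiguity persists whatever the other angles are.

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
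The first claim follows from Lemma~\ref{lem:open}. For the second, $f_k(x\cap k)\ne0$ exactly when $x\supseteq k$. By Proposition~\ref{prop:runs} and \eqref{eq:schur}, the row and the column of $p_k$ are both supported on $\gamma\{x:x\supseteq k\}$. Rows and columns of $A$ are eliminated in the same order, and $\sum_k2^{n-\nu(k)}=3^n$.
\end{proof}

\subsection{GECP growth factor of nonsimple and diagonal butterfly matrices}

No polynomial bound survives in the larger classes, even after a null set of angles is discarded.

\begin{theorem}\label{thm:other}
There is $c>0$ with the following property. For every sufficiently large $N=2^n$, each of $\B(N)$, $\B_s^{(D)}(N)$ and $\B^{(D)}(N)$ has a nonempty open set of angle vectors on which every run satisfies $\rho\ge N^{c\log N}$.
\end{theorem}

We will force GECP to work on a prescribed matrix of large growth. That matrix will be surrounded by small entries, and by \eqref{eq:entry} we need to compare the inverses of its leading blocks with its pivots. Appendix~\ref{sec:app} proves the following.

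\begin{proposition}\label{prop:seed}
For every sufficiently large power of two $g$, there is a completely pivoted matrix $M$ of order $r\le g^{11}$, with entries in $g^{-18}\mathbb Z\cap[-g^{-2},g^{-2}]$, whose pivots satisfy
\[
|p_{r-1}|\ge g^{(\log g)/4-3},\qquad 1+\|M_{[j]}^{-1}\|\le g^{61}|p_j|\quad(0\le j<r).
\]
\end{proposition}

For $G\in\B(N_1)$ and $A_0,\dots,A_{N_1-1}\in\B(N_2)$, let $G\langle A_l\rangle$ be the matrix with blocks $G_{il}A_l$. The recursive definition shows that it lies in $\B(N_1N_2)$. Put $F_w=R_{\pi/4}^{\otimes\log w}$. Its entries are $\pm w^{-1/2}$, and its first row is positive.

\begin{proof}[Proof of Theorem~\ref{thm:other}]
All implied constants are absolute. Take $M$ from Proposition~\ref{prop:seed}, and multiply it on both sides by a diagonal matrix with strictly decreasing entries in $[1/2,1]$. The diagonal is now its only run. Its pivots and the norms $\|M_{[j]}^{-1}\|$ change by factors of at most $4$.

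\smallskip\noindent\emph{Step 1: a sparse matrix that produces $M$.}
Let
\[
Z=\begin{bmatrix}I_{r^2}&U\\V&0\end{bmatrix},\qquad U_{(i,l),l}=\tfrac12,\quad V_{i,(i,l)}=-2M_{il},
\]
with all other entries of $U$ and $V$ zero. Pivoting on the diagonal entry indexed by $(i,l)$ writes $M_{il}$ into the zero block. So every run on $Z$ takes these $r^2$ pivots in some order and then follows the run on $M$. Along any run, the eliminated block $P$ and the next pivot $p$ satisfy
\begin{equation}\label{eq:Z}
1+\|P^{-1}\|\le g^{O(1)}|p|.
\end{equation}
Indeed, either $P=I$ and $p=1$, or $p$ is pivot $j$ of $M$ and block inversion gives $\|P^{-1}\|\le1+(1+\|U\|)(1+\|V\|)\|M_{[j]}^{-1}\|$.

\smallskip\noindent\emph{Step 2: placing $Z$ in a butterfly matrix.}
Let $\hat\imath$ consist of the $\lceil\log r\rceil$ digits of $i$ followed by their complements. Label row $(i,l)$ of $Z$ by $(0,\hat\imath,\hat l)$, and row $i$ by $(1,\hat\imath,\mathbf 0)$. These labels have $e=4\lceil\log r\rceil+1$ bits. As functions of a label $(f,\xi,\zeta)$, columns $(i,l)$ and $l$ of $Z$ are respectively
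\[
(1-f-2fM_{il})\,\mathbf 1[\xi=\hat\imath]\,\mathbf 1[\zeta\subseteq\hat l]
\qquad\text{and}\qquad
\tfrac12(1-f)\,\mathbf 1[\zeta=\hat l].
\]
Each is a product of functions of single bits. It thus extends to a Kronecker product of $e$ vectors in $\mathbb R^2$, of norm at most $2^{e/2}$. After division by $2^{e/2}$, it is the top half of the first column of a matrix in $\B_s(2^{e+1})$.

List these matrices as $A_0,A_1,\dots$, adding identities until their number $d$ is the next power of two. Then $G_0=F_d\langle A_l\rangle$ has order $g^{O(1)}$ and contains $\mu Z$ as a submatrix, where $\mu=(d2^e)^{-1/2}=g^{-O(1)}$. Call the rows and columns of this submatrix \emph{marked}.

\smallskip\noindent\emph{Step 3: amplifying the marked rows.}
Define scalar butterfly matrices
\[
G_{k+1}=\frac1{\sqrt2}\begin{bmatrix}I&F_{16}\otimes G_k\\-I&F_{16}\otimes G_k\end{bmatrix}.
\]
Identify the indices of $G_k$ with those of the leading block $G_k/4$ of $F_{16}\otimes G_k$. For each marked row $i$ of $G_k$, mark row $i$ in both halves of $G_{k+1}$, and column $i$ in the left half. In the right half, mark the marked columns of $G_k$.

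In this step we consider marked columns only. For $\epsilon\le1$, a \emph{$(k,\epsilon)$-matrix} consists of the marked rows of $G_k$ and any number of further rows. Each further row is a marked row times a scalar of modulus at most $1/2$, or an unmarked row times a scalar of modulus at most $\epsilon$. We claim that GECP on a $(k+1,\epsilon)$-matrix first eliminates the left columns, and leaves $\sqrt2/4$ times a $(k,\epsilon/2)$-matrix. We call this a \emph{round}.

Each left column has two entries $\pm1/\sqrt2$, in the two marked copies of some row. Pivoting on either replaces the other row by their sum, which is $\sqrt2/4$ times a marked row of $G_k$. A multiple of one of the two rows becomes zero or the same multiple of the sum. No other row changes. Entries on the right never exceed $\sqrt2/4<1/\sqrt2$ in modulus, so all left columns are eliminated first. Finally, an unmarked row of $G_{k+1}$ is zero on the marked left columns, and on the right it is $\pm\frac12\cdot\frac{\sqrt2}4$ times a row of $G_k$. This proves the claim.

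Within a round, each row is changed at most once, by adding a multiple of modulus at most $1$ of an unchanged row. So the largest entry of any additional column at most doubles.

\smallskip\noindent\emph{Step 4: damping the unmarked columns.}
Let $k=\lceil C\log g\rceil$ for a large constant $C$, and let $w=2^{7k}$. Put $B=G_k\langle A_l\rangle$, where now $A_l=I_w$ for marked $l$ and $A_l=F_w$ otherwise. This is a scalar butterfly matrix of order $g^{O(1)}$.

Split the rows of $B$ into $w$ layers according to their index within a block. A layer contains its own copy of the marked columns of $G_k$, and this copy vanishes on all other layers. Its remaining entries have modulus at most $w^{-1/2}$. Pivots in marked columns thus affect only their own layer, and we may study one layer at a time.

During $k$ rounds, the entries in unmarked columns are at most
\[
2^kw^{-1/2}=2^{-k}(\sqrt2/4)^k
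\]
in modulus, which is less than every pivot in those rounds. So GECP on a layer performs all $k$ rounds. After division by $(\sqrt2/4)^k$, what remains has three parts: the block $\mu Z$, multiples of its rows by scalars of modulus at most $1/2$, and other entries of modulus at most $2^{-k}$.

The multiples of rows of $\mu Z$ cannot supply a pivot. For an entry of the third part, $d$ and one of $b,c$ in \eqref{eq:entry} are bounded entrywise by $2^{-k}$, and the other vector by $1$. After a block $\mu P$ has been eliminated in a run on $\mu Z$, this entry has modulus at most
\[
2^{-k}\bigl(1+2r^2\mu^{-1}\|P^{-1}\|\bigr)<\mu|p|,
\]
by \eqref{eq:Z}, provided $C$ is large. Hence GECP on a layer completes a run on $\mu Z$ before using any unmarked column.

Each pivot of a run on $B$ is maximal within its layer. The run therefore uses only marked columns until some layer has exhausted them. The last pivot of that layer has modulus at least $g^{(\log g)/4-O(1)}$. Since $\|B\|_{\max}\le1$, this also bounds $\rho$ from below.

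\smallskip\noindent\emph{Step 5: all orders and all three classes.}
Given large $N$, choose $g$ with $\log g=\Omega(\log N)$ so that $B$ has order at most $N$. Replace $B$ by $I\otimes B\in\B(N)\subset\B^{(D)}(N)$, whose runs restrict to runs on the summands. Matrices in $\B(N)$ and $\B_s^{(D)}(N)$ have $(x,y)$ entries
\[
\prod_j\bigl(R_{\theta_j(y_{j+1},\dots,y_n)}\bigr)_{x_jy_j}
\qquad\text{and}\qquad
\prod_j\bigl(R_{\theta_j(x_1,\dots,x_{j-1})}\bigr)_{x_jy_j},
\]
respectively, with arbitrary functions $\theta_j$. Transposing and reversing the digits exchanges these two classes and carries runs to runs. Each of the three classes thus contains a matrix on which every run has growth $N^{\Omega(\log N)}$. Lemma~\ref{lem:open} extends this to a neighborhood.
\end{proof}

\section{Butterfly Hadamard matrices}\label{sec:had}

When $m=n$, the matrix $\sqrt N B(\boldsymbol\theta)$ is $H_N$ up to signed permutations, and $\rho_0=N$. Theorem~\ref{thm:rigid} shows that ties affect the pivots once $m\ge4$. For large $m$ they also affect the growth.

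\begin{theorem}\label{thm:syl}
There are $c>0$ and $m_0$ such that every $B(\boldsymbol\theta)\in\B_s(N)$ with $m\ge m_0$ has a run with
\[
\rho\ge2^{cm^2}\rho_0(\boldsymbol\theta).
\]
In particular, the largest growth among completely pivoted row and column permutations of the Sylvester matrix $H_N$ is $N^{\Theta(\log N)}$.
\end{theorem}

So the growth $N$ of the standard ordering does not extend to the Sylvester equivalence class. The proof passes through the Hadamard matrices
\[
W(E)_{(x,u),(v,y)}=E_{xv}(-1)^{u\cdot v+x\cdot y}\qquad(0\le x,u,v,y<Q),
\]
where $Q$ is a power of two and $E\in\{\pm1\}^{Q\times Q}$. These are instances of Di\c t\u a's deformed Kronecker product \cite{Di04}. The \emph{binary rank} of a sign matrix is its rank over $\mathbb F_2$ after replacing $1,-1$ by $0,1$. Write $A\rightsquigarrow S$ if some GECP steps on $A$ leave the Schur complement $S$, up to signed permutations. Theorem~\ref{thm:syl} will follow from two propositions.

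\begin{proposition}\label{prop:reach}
If $E$ has order $Q$ and binary rank $s$, then $H_{2^sQ^2}\rightsquigarrow2^sW(E)$.
\end{proposition}

\begin{proposition}\label{prop:plant}
For every sufficiently large power of two $g$, there is a sign matrix $E$ of order $g^{O(1)}$ and binary rank $O(\log g)$ such that $W(E)$ has a run with growth at least $g^{(\log g)/4}$.
\end{proposition}

We begin with two lemmas on elimination along a Sylvester block.

\begin{lemma}\label{lem:syl}
Let $H=H_q$ and $0\le j<q$. Elimination along the diagonal of $H$ has $p_j=(-2)^{\nu(j)}$. Moreover $\|H_{[j]}^{-1}\|\le q$, and
\begin{equation}\label{eq:leb}
\|H_{x,<j}H_{[j]}^{-1}\|_1\le2^{\nu(j)}-1\qquad\text{for every row }x,
\end{equation}
where $\|\cdot\|_1$ is the vector norm. Consequently, let $\|A\|_{\max}\le1$ and $A_{[j+1]}=H_{[j+1]}$. After $j$ diagonal steps on $A$, an entry is at most $|p_j|$ in modulus if the first $j$ entries of its original row, or of its original column, equal $\lambda H_{x,<j}$ for some $x$ and $|\lambda|\le1$.
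\end{lemma}
\begin{proof}
We have $H=LDL^\top$, where $L$ and $D$ are Kronecker powers of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $\operatorname{diag}(1,-2)$. This gives the pivots and $\|H_{[j]}^{-1}\|\le\||D|^{-1/2}L^{-1}\|_F^2=q$.

The vector in \eqref{eq:leb} expresses row $x$ in terms of the first $j$ rows, on the first $j$ columns. We use induction on $q$. The case $j<q/2$ reduces to $H_{q/2}$. Let $j=q/2+i$ with $i\ge0$. If $x<q/2$, the vector is a coordinate vector. If $x=q/2+x'$, let $(\lambda_z)$ be the vector for $x'$ and $i$ in $H_{q/2}$. On the first $j$ columns, the rows of $H$ satisfy
\[
H_x=H_{x'}+\sum_{z<i}\lambda_z(H_{q/2+z}-H_z).
\]
The coefficients have total modulus at most $1+2(2^{\nu(i)}-1)=2^{\nu(j)}-1$. The last assertion follows from \eqref{eq:entry} and the symmetry of $H$.
\end{proof}

The case $\sigma\equiv1$ of the next lemma is Tornheim's theorem \cite{T70}.

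\begin{lemma}\label{lem:twist}
For signs $\sigma(x,l)$, define $S^\sigma_{(i,x),(l,y)}=S_{il}\,\sigma(x,l)(H_q)_{xy}$. If one GECP step takes $S$ to $S'$, then $q$ suitably chosen GECP steps take $S^\sigma$ to $(S')^\sigma$.
\end{lemma}
\begin{proof}
Normalize the pivot to $S_{i_0l_0}=1$. On the columns $(l_0,\cdot)$, every row of $S^\sigma$ is a row of $H_q$ times a scalar of modulus at most $1$. The rows $(i_0,\cdot)$ give $H_q$ up to row signs. By Lemma~\ref{lem:syl}, GECP may eliminate this block. The net effect is to subtract $S_{il_0}$ times row $(i_0,x)$ from row $(i,x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
For the all-ones matrix $E$, the matrix $W(E)$ is a permutation of $H_{Q^2}$. By Lemma~\ref{lem:twist}, the relation $\rightsquigarrow$ is preserved by Kronecker multiplication with a Sylvester matrix. So it suffices to prove, and then apply $s$ times, that for any sign matrix $E$ and any $\mathbb F_2$-valued functions $\alpha,\beta$,
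\[
W(E)\otimes H_2\rightsquigarrow2W(E'),\qquad E'_{xv}=E_{xv}(-1)^{\alpha(x)\beta(v)}.
\]
Write the row and column indices of $H_2$ as $\xi+\alpha(x)$ and $\zeta+\beta(v)$. The entries of $W(E)\otimes H_2$ become
\[
(-1)^{u\cdot v+\xi(\zeta+\beta(v))}\cdot E'_{xv}(-1)^{\alpha(x)\zeta}\cdot(-1)^{x\cdot y}.
\]
This is $S^\sigma$, where $\sigma$ is the middle factor and
\[
S=\begin{bmatrix}H_Q&H_Q\\H_Q\Lambda&-H_Q\Lambda\end{bmatrix},\qquad\Lambda=\operatorname{diag}\bigl((-1)^{\beta(v)}\bigr).
\]
Every column of $S$ begins with a column of $H_Q$. By Lemma~\ref{lem:syl}, GECP may eliminate the leading block, leaving $-2H_Q\Lambda$. Lemma~\ref{lem:twist} then yields the matrix with entries $-2(-1)^{\alpha(x)+\beta(v)}W(E')_{(x,u),(v,y)}$.
\end{proof}

We will use Hoeffding's inequalities \cite{Ho63} in two forms. For independent uniform signs $\epsilon_i$ and $\sum a_i^2\le1$, we have $\mathbb P(|\sum a_i\epsilon_i|>\tau)\le2e^{-\tau^2/2}$. The same bound holds for $q^{-1/2}$ times the sum of $q$ samples drawn without replacement from a balanced list of signs.

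\begin{proof}[Proof of Proposition~\ref{prop:plant}]
Let $M$ be $g^{18}$ times the matrix of Proposition~\ref{prop:seed}, and let $R=g^{61}$. Then $M$ is an integer matrix of order $r<R$, with $\|M\|_{\max}\le R$ and $1+\|M_{[j]}^{-1}\|\le R|p_j|$. In this proof its rows and columns are numbered $1,\dots,r$. We will arrange that eliminating a Sylvester block of $W(E)$ leaves $R^5M$ surrounded by small entries.

Put $q=R^{18}$, $a=4q^2$ and $K=H_a\otimes H_q$. Call the last $q$ indices of $K$ its \emph{tail}, and the others its \emph{head}. Let $h$ be the last column of $H_a$, whose last entry is $1$. For $b\in\mathbb R^{aq}$, set
\[
\bar b=a^{-1}(h^\top\otimes I_q)b\in\mathbb R^q.
\]

\smallskip\noindent\emph{Step 1: encoding $M$ with low binary rank.}
Let $\phi\in\{\pm1\}^q$ be a Kronecker power of $(1,1,1,-1)^\top$. It satisfies $H_q\phi=\sqrt q\,\phi$, and is a bent function in the sense of \cite{Ro76}. For $0\le i\le r$, put $c_i(t)=\phi(t)(-1)^{i\cdot t}$ and $\psi_i=q^{-1/2}H_qc_i$. The $\psi_i$ are mutually orthogonal. They are translates of $\phi$, hence sign vectors, and $\psi_0(0)=1$. The integer vectors
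\[
\eta_l=-\sum_{i=1}^rM_{il}\bigl(\psi_i-\psi_i(0)\psi_0\bigr)
\]
therefore satisfy
\begin{equation}\label{eq:eta}
\eta_l(0)=0,\qquad\|\eta_l\|_\infty\le2R^2,\qquad-c_i^\top H_q^{-1}\eta_l=R^9M_{il}\quad(i\ge1).
\end{equation}

Fix $t$, and extend $l\mapsto aR^{-4}\eta_l(t)$ by zero to $0\le l<R$. Its coefficients in the basis of rows of $H_R$ are even integers of total modulus at most $2a/R$. After adding cancelling pairs, it is a sum of exactly $a$ signed rows of $H_R$. Multiply the $s$th of these rows by $h_s$ and restrict it to $1\le l\le r$, to define row $(s,t)$ of an $aq\times r$ sign matrix $B$. The columns $b_l$ of $B$ then satisfy $\bar b_l=R^{-4}\eta_l$.

Let row $i$ of $C$ be $1$ on the head and $c_i$ on the tail, for $1\le i\le r$. Let every row of the $r\times r$ matrix $D$ equal row $0$ of $B$, and put
\[
A=\begin{bmatrix}K&B\\C&D\end{bmatrix}.
\]
The four blocks have binary ranks at most $\log(aq)$, $1+\log R$, $1+\log q$ and $1$. So $A$ has binary rank $O(\log R)$.

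\smallskip\noindent\emph{Step 2: placing $A$ in $E$.}
Let $Q$ be the least power of two with $Q\ge2(aq+r)^2$. Give row $e$ and column $e$ of $A$ labels $x_e,v_e\in\{0,\dots,Q-1\}$. Take $v_e=e$ on the head, and choose all other labels independently and uniformly. With probability at least $1/2$, the row labels are distinct and so are the column labels. We require two further properties, for every column $b$ of $[K\ B]$ and every row $c^\top$ of $K$ or $C$.
\begin{enumerate}
\item[(i)] If $y\ne0$ and $b'_e=b_e(-1)^{x_e\cdot y}$, then $\|\overline{b'}\|_\infty\le R/\sqrt a$.
\item[(ii)] If $u\ne0$ and $c'_e=c_e(-1)^{u\cdot v_e}$, then $|(c'_{\tail})^\top H_q^{-1}\bar b|\le R$.
\end{enumerate}
These are $R^{O(1)}$ conditions on sums of independent signs. Since $\|H_q^{-1}\bar b\|\le1$, each fails with probability at most $2e^{-R^2/2}$. Suitable labels therefore exist.

Set $E_{x_e,v_{e'}}=A_{ee'}$, and let all other entries of $E$ be $1$. This preserves the binary rank. The matrix $W(E)$ contains $A$ in the rows $(x_e,0)$ and columns $(v_e,0)$, and we move this block to the front.

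\smallskip\noindent\emph{Step 3: GECP may eliminate $K$.}
On the head, every row of $W(E)$ agrees with a row of $K$. This holds for $u=0$ by construction, and multiplication by $(-1)^{u\cdot e}$ permutes the rows of $K$. Lemma~\ref{lem:syl} therefore allows all pivots in the head.

Now suppose that $j=(a-1)q+i$ diagonal steps have been taken, with $0\le i\le q$. Consider an entry $d$ of $W(E)$. Let $c^\top$ and $b$ be its row and column restricted to the indices of $K$. Write $c^\top=K_x+z^\top$, where $z$ is supported on the tail and $\|z\|_\infty\le2$. Let $f$ be $K_{[j]}^{-1}b_{<j}$ padded with zeros. The entry has become
\begin{equation}\label{eq:res}
d-b_x+(b-Kf)_x-z_{\tail}^\top f_{\tail}.
\end{equation}
The vector $b-Kf$ vanishes in its first $j$ positions, and $\overline{Kf}=H_qf_{\tail}$. Hence
\[
(b-Kf)_{\tail}=a(\bar b-H_qf_{\tail}),\qquad (f_{\tail})_{<i}=(H_q)_{[i]}^{-1}\bar b_{<i}.
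\]
For $i<q$, Lemma~\ref{lem:syl} bounds the modulus of \eqref{eq:res} by
\[
2+\bigl(a2^{\nu(i)}+2q^2\bigr)\|\bar b\|_\infty.
\]
If $\|\bar b\|_\infty\le1/2$, this is at most the modulus $a2^{\nu(i)}$ of the next diagonal pivot. By (i) and \eqref{eq:eta}, that covers all columns with $y\ne0$ and the columns through $B$. For every other column, $b$ is a column of $K$, and Lemma~\ref{lem:syl} applies directly.

\smallskip\noindent\emph{Step 4: GECP may then eliminate $R^5M$.}
At $i=q$, the entry \eqref{eq:res} equals
\[
d-b_x+K_{x,\tail}H_q^{-1}\bar b-c_{\tail}^\top H_q^{-1}\bar b.
\]
The third term is a coordinate of $\bar b$ up to sign. In the block $D$ we may take $x=0$, and \eqref{eq:eta} shows that this block has become exactly $R^5M$.

Outside this block, the last term is at most $R$ in modulus. For $y\ne0$ it is at most $\sqrt q\,\|\bar b\|_\infty$, and (i) applies. For $y=0$ and $u\ne0$, use (ii). For $u=y=0$, either $c$ or $b$ is all ones, and the term has modulus $|\bar b(0)|$ or $0$. All entries outside $R^5M$ are thus at most $2R$ in modulus.

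After $j$ further steps along the diagonal of $R^5M$, formula \eqref{eq:entry} bounds these entries by
\[
2R+2rR^2\|M_{[j]}^{-1}\|\le2R^4|p_j|<R^5|p_j|.
\]
The run may therefore continue to the pivot $R^5p_{r-1}$, whose modulus exceeds $g^{(\log g)/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syl}]
Propositions~\ref{prop:reach} and~\ref{prop:plant} give a Sylvester matrix of order $g^{O(1)}$ with a run of growth at least $g^{(\log g)/4}$. Since $H_{2q}\rightsquigarrow2H_q$, the matrix $H_{2^m}$ has a run of growth at least $2^{c'm^2}$ for some $c'>0$ and all large $m$.

By Proposition~\ref{prop:runs}, the diagonal of the matrix \eqref{eq:normal} is a run. After $N-2^m$ steps it leaves $2^{-m}\rho_0H_{2^m}$, up to signs. Continuing with the run just found gives growth at least $2^{c'm^2-m}\rho_0$. The matching upper bound for $H_N$ is Wilkinson's.
\end{proof}

\section{Conclusions and future directions}

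For simple scalar butterfly matrices, the pivot moduli are independent of tie-breaking exactly when $m\le3$, and the growth is then $\rho_0(\boldsymbol\theta)$. In each of the four classes, the largest growth over all angles and all runs is $N^{\Theta(\log N)}$. In the simple scalar class such growth is confined to a null set of angles, while in the other three it occurs on open sets.

Our constants are very small, so the examples lie far beyond practical dimensions. We have not determined the least $m$ for which a run can have growth above $\rho_0(\boldsymbol\theta)$. Nor does Theorem~\ref{thm:syl} say whether the lexicographic rule can select such a run on an unpermuted matrix $B(\boldsymbol\theta)$. Finally, Theorem~\ref{thm:other} gives no useful estimate for the probability of large growth, and it does not address the typical growth in the three larger classes.

\appendix
\section{Large growth with controlled leading blocks}\label{sec:app}

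We prove Proposition~\ref{prop:seed} by repeatedly realizing a matrix as a Schur complement of a larger matrix with smaller entries. This recursive strategy, and the existence of quasi-polynomial GECP growth, are due to Shah and Urschel \cite{SU26}. We give a complete construction because we also need bounds on denominators and on inverses of leading blocks. The approximation of the identity by a few random characters is the standard small-bias construction (cf.\ \cite{AR94}). We use the identity
\begin{equation}\label{eq:block}
\begin{bmatrix}P&U\\V&D\end{bmatrix}^{-1}=(P^{-1}\oplus0)+\begin{bmatrix}-P^{-1}U\\I\end{bmatrix}(D-VP^{-1}U)^{-1}\begin{bmatrix}-VP^{-1}&I\end{bmatrix}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
Put $a=g^2$ and $q=g^6$. For a matrix $M$, let $T_j$ be $M_{[j]}^{-1}$ padded with zeros to the size of $M$, and set
\[
\omega_j(M)=1+\|T_j\|+\|MT_j\|.
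\]
For each integer $0\le\ell\le(\log g)/4$, we construct a matrix $M$ of order $r\in[g^{10},10^\ell g^{10}]$ with four properties.
\begin{enumerate}
\item[(a)] Its entries lie in $g^{-18}\mathbb Z\cap[-g^{-2},g^{-2}]$.
\item[(b)] Its columns have squared norm at most $r/q$.
\item[(c)] It is completely pivoted, all $|p_j|\ge g^{-2}$, and $p_{r-1}=g^{\ell-2}$.
\item[(d)] $\omega_j(M)\le4^\ell g^{60}|p_j|$ for $j<r$.
\end{enumerate}
Since $16^\ell\le g$, all orders are at most $g^{11}$, and the largest $\ell$ gives the proposition. For $\ell=0$, take $g^{-2}I$ of order $g^{10}$. Given $M$ at level $\ell$, we construct $M'$ at level $\ell+1$.

\smallskip\noindent\emph{Construction.}
Round the entries of $M$ toward zero to multiples of $g^{-12}$, and write $M=\tilde M+\Delta$. Then $\|\Delta\|_{\max}\le g^{-12}$ and $\|\Delta\|\le1$. Let $w\le8r$ be the least power of four with $w\ge r+q$.

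Let $X$ be $q^{-1/2}$ times a set of $q$ columns of $H_w$. Let $Y$ be $w^{-1/2}$ times $r$ other columns, each multiplied by a sign. Thus
\[
X^\top X=(w/q)I,\qquad Y^\top Y=I,\qquad X^\top Y=0,
\]
and the rows of $X$ are unit vectors. We may choose them so that
\[
\|I-XX^\top\|_{\max}\le g^{-2},\qquad\|Y\tilde M\|_{\max}\le g^{-2}.
\]
Indeed, choose first the columns of $X$ and then the signs in $Y$ at random. By Hoeffding's inequalities and (b), each of the $g^{O(1)}$ entries violates its bound with probability at most $2e^{-g^2/2}$.

Define the matrix of order $aq$
\[
J=a^{-1}(H_a\otimes I_q)\bigl(H_q\oplus\dots\oplus H_q\oplus(-I_q)\bigr).
\]
Pad $X$ on the left with zeros to a $w\times aq$ matrix $\hat X$, and put
\[
M'=\begin{bmatrix}J&\hat X^\top&0\\\hat X&I-XX^\top&Y\tilde M\\0&-gY^\top&g\Delta\end{bmatrix}.
\]
Its order is $r'=aq+w+r\le10r$.

\smallskip\noindent\emph{Properties (a) and (b).}
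We have $\sqrt q=g^3$, and $\sqrt w$ is a power of two between $g^5$ and $g^6$. Together with the bounds above, this gives (a). The first $(a-1)q$ columns have squared norm $q/a\le r/q$. The next $q$ have squared norm $1/a+w/q$. The next $w$ have squared norm at most $1+(w/q-1)+g^2$, and the last $r$ at most $r/q+1$. Each of these is at most $r'/q=a+w/q+r/q$.

\smallskip\noindent\emph{Property (c).}
On the first $(a-1)q$ columns, every row of $aM'$ is zero or agrees with a row of $H_{aq}$. By Lemma~\ref{lem:syl}, the corresponding diagonal pivots of $M'$ are maximal and have modulus at least $1/a$. These steps change only $J$. Since the last pivot of $H_a$ is $a$, they leave
\begin{equation}\label{eq:mid}
\begin{bmatrix}-I_q&X^\top&0\\X&I-XX^\top&Y\tilde M\\0&-gY^\top&g\Delta\end{bmatrix}.
\end{equation}
After $i\le q$ more steps, the middle block is $I-X_{:,\ge i}X_{:,\ge i}^\top$, whose entries lie in $[-1,1]$. So the $q$ pivots $-1$ are maximal, and they turn the middle block into $I_w$.

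After $i$ steps in $I_w$, the last block is $g\Delta+g\Pi_i\tilde M$, where $\Pi_i=Y_{<i,:}^\top Y_{<i,:}$. The set $\{0,\dots,i-1\}$ is a union of $\nu(i)$ dyadic intervals. For one such interval $\mathcal I$ and a fixed $y$, the sum $w^{-1}\sum_{x\in\mathcal I}(-1)^{x\cdot y+x\cdot y'}$ has modulus $|\mathcal I|/w$ for $w/|\mathcal I|$ values of $y'$, and otherwise vanishes. The absolute row sums of $\Pi_i$ are therefore at most $\nu(i)\le\log w$. Entries of the last block are thus at most $g^{-11}+g^{-1}\log w<1$ in modulus. So the $w$ pivots $1$ are maximal too. They leave $g\Delta+g\tilde M=gM$, which proves (c).

\smallskip\noindent\emph{Property (d).}
Put $k=aq+w$, and note that $\|M'\|\le g^9$ and $\|X\|^2\le g^5$. By Lemma~\ref{lem:syl}, leading blocks of $M'$ of order at most $(a-1)q$ have inverses of norm at most $a^2q=g^{10}$. By \eqref{eq:block}, leading blocks of \eqref{eq:mid} of order at most $q+w$ have inverses of norm at most $1+(1+\|X\|)^2\le g^6$. Another application of \eqref{eq:block} gives, for $j\le k$,
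\[
\|(M'_{[j]})^{-1}\|\le g^{10}+(1+g^{19})^2g^6\le g^{45},\qquad\omega_j(M')\le g^{55}.
\]
This proves (d) for these $j$.

For $j=k+i$, let $P=M'_{[k]}$, and let $U$ and $V$ be the blocks of $M'$ to the right of and below $P$. Because $X^\top Y=0$, we have $PU=U$ and $VP=V$. This keeps the norm of $P^{-1}$ from accumulating over the levels. Writing $T'_j$ for the padded inverses of $M'$, formula \eqref{eq:block} gives
\[
T'_j-T'_k=g^{-1}\begin{bmatrix}-U\\I\end{bmatrix}T_i\begin{bmatrix}-V&I\end{bmatrix},\qquad
M'(T'_j-T'_k)=\begin{bmatrix}0\\MT_i\end{bmatrix}\begin{bmatrix}-V&I\end{bmatrix}.
\]
Here $\|[-V\ \ I]\|\le2g$ and $\|UT_i\|=\|\tilde MT_i\|\le\|MT_i\|+\|T_i\|$. The corresponding pivot of $M'$ is $p'_j=gp_i$, so
\[
\omega_j(M')\le g^{55}+3g\,\omega_i(M)\le\bigl(g^{56}+3\cdot4^\ell g^{60}\bigr)|p'_j|\le4^{\ell+1}g^{60}|p'_j|.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

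\bibitem{AR94} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms}, 5:271--284, 1994.

\bibitem{Cr68} C. W. Cryer. Pivot size in Gaussian elimination. \emph{Numer. Math.}, 12:335--345, 1968.

\bibitem{DP88} J. Day and B. Peterson. Growth in Gaussian elimination. \emph{Amer. Math. Monthly}, 95:489--513, 1988.

\bibitem{Di04} P. Di\c t\u a. Some results on the parametrization of complex Hadamard matrices. \emph{J. Phys. A}, 37:5355--5374, 2004.

\bibitem{Ed92} A. Edelman. The complete pivoting conjecture for Gaussian elimination is false. \emph{Mathematica J.}, 2:58--61, 1992.

\bibitem{EF98} A. Edelman and D. Friedman. A counterexample to a Hadamard matrix pivot conjecture. \emph{Linear Multilinear Algebra}, 44:53--56, 1998.

\bibitem{EM95} A. Edelman and W. Mascarenhas. On the complete pivoting conjecture for a Hadamard matrix of order 12. \emph{Linear Multilinear Algebra}, 38:181--187, 1995.

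\bibitem{Go91} N. Gould. On growth in Gaussian elimination with complete pivoting. \emph{SIAM J. Matrix Anal. Appl.}, 12:354--361, 1991.

\bibitem{GPZ26} K. Gunawan, J. Peca-Medlin, and C. Zhong. Random permutations using GEPP. arXiv:2610.10481, 2026.

\bibitem{Ho63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KM09} C. Kravvaritis and M. Mitrouli. The growth factor of a Hadamard matrix of order 16 is 16. \emph{Numer. Linear Algebra Appl.}, 16:715--743, 2009.

\bibitem{Pa95} D. S. Parker. Random butterfly transformations with applications in computational linear algebra. Technical report, UCLA, 1995.

\bibitem{PM24} J. Peca-Medlin. Complete pivoting growth of butterfly matrices and butterfly Hadamard matrices. arXiv:2410.06477, 2024.

\bibitem{PT23} J. Peca-Medlin and T. Trogdon. Growth factors of random butterfly matrices and the stability of avoiding pivoting. \emph{SIAM J. Matrix Anal. Appl.}, 44:945--970, 2023.

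\bibitem{Ro76} O. S. Rothaus. On ``bent'' functions. \emph{J. Combin. Theory Ser. A}, 20:300--305, 1976.

\bibitem{SU26} R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

\bibitem{T70} L. Tornheim. Maximum pivot size in Gaussian elimination with complete pivoting. Technical report, Chevron Research Co., 1970.

\bibitem{Wi61} J. H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8:281--330, 1961.

\end{thebibliography}

\end{document}
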